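\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\alg}{\texttt{FedCohort}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf Non-Convex Federated Learning with $\tO(d^{1/3}/\epsilon)$ Clients\\ under Arbitrary Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das et al.\ showed that \texttt{FedGLOMO} reaches $\E\|\nabla f(w)\|^2\le\epsilon$ in $\mathcal{O}(\epsilon^{-1.5})$ rounds of quantized communication when the client losses are smooth and non-negative, with no bound on their dissimilarity. Their theorem requires every client to take part, and standard variance reduction on a large population consumes about $\epsilon^{-1.5}$ different clients. We show that, under the same assumptions, a cohort of $\tO(\min\{d^{1/3}\epsilon^{-1},\epsilon^{-1.5}\})$ clients suffices in dimension $d$, however large the population is. The guarantee concerns the loss of the whole population, and the factor $\epsilon^{-1}$ is optimal. The small cohort does not cost extra communication: with $r$ clients per round and quantizer variance $q$, our algorithm \alg{} takes $\tO((1+q)(\epsilon^{-1}+\epsilon^{-1.5}/r))$ rounds, against $(1+q)\epsilon^{-1.5}/\sqrt r$ for \texttt{FedGLOMO}. If the sample losses are non-negative, the cohort bound also bounds the total number of data points used. To our knowledge, a sample size of this order was previously available only for Lipschitz losses, through a search that is exponential in $d$.
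\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, a server fits a model $w\in\R^d$ to data that stay on $n$ clients. If client $i$ has data distribution $\mathcal D_i$, the objective is
\begin{equation}\label{eq:obj}
f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=\E_{x\sim\mathcal D_i}[\ell(x,w)].
\end{equation}
The server reaches only $r$ clients in a round, and their replies pass through an unbiased quantizer of relative variance $q$. The distributions $\mathcal D_i$ may be unrelated. For non-convex losses the goal is an $\epsilon$-stationary point, meaning $\E\|\nabla f(w)\|^2\le\epsilon$.

Many analyses assume a uniform bound on $\|\nabla f_i-\nabla f\|$. Das et al.\ \cite{das} avoided this by using only that the $f_i$ are $L$-smooth and non-negative. Write $N\asymp Lf(w_0)/\epsilon$. For $r\le n/2$, the round bound in their main theorem is at best of order $(1+q)N^{3/2}/\sqrt r$. The theorem requires exact local gradients and an initial round with all $n$ clients.

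The exponent $3/2$ agrees with lower bounds on the number of \emph{gradient evaluations} \cite{arjevani,peng}. Those bounds do not say how many \emph{different clients}, or different data points, must supply the gradients. This is a separate cost, since each new client must be recruited and must expose its data to training. One could enroll a small cohort and query it repeatedly. The iterates then depend on the cohort, and a stationary point of its average loss may be far from stationary for $f$. Arbitrary heterogeneity makes this worse, because a rare group of clients with very large gradients can determine $\nabla f$.

We give an algorithm, \alg{}, that reuses a small cohort and still makes the population gradient small. Our \textbf{contributions} are as follows.

\medskip\noindent\textbf{(a)} Under the smoothness, non-negativity and quantizer assumptions of \cite{das}, \alg{} contacts only $\tO(N\min\{d^{1/3},N^{1/2}\})$ clients (Theorem~\ref{thm:main}). This is polynomially below $N^{3/2}$ whenever $d$ is polynomially below $N^{3/2}$. Linear growth in $N$ is necessary (Remark~\ref{rem:lower}).

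\medskip\noindent\textbf{(b)} The same run takes $\tO((1+q)(N+N^{3/2}/r))$ rounds and $\tO(N^{3/2})$ gradient evaluations. It has no round of full participation, and it does not use the heterogeneity parameter $\alpha$ of \cite{das}.

\medskip\noindent\textbf{(c)} For non-negative sample losses, exact local gradients are unnecessary, and the bound in (a) counts individual data points.

\medskip\noindent\textbf{(d)} If the gradients have a bounded moment of order $p>2$, the cohort shrinks further (Theorem~\ref{thm:moment}).

\section{Related Work}
\textbf{Variance reduction in FL:} \texttt{SPIDER} \cite{spider} and \texttt{STORM} \cite{storm} attain the exponent $3/2$ with new samples at every step. \texttt{MimeMVR} \cite{mime}, \texttt{FedGLOMO} \cite{das} and the methods of \cite{patel} carry this over to client sampling. \texttt{MARINA} \cite{marina}, \texttt{DASHA-PP} \cite{dasha} and \texttt{SCAFFOLD-M-VR} \cite{cheng} allow arbitrary heterogeneity, with bounds that grow with $\sqrt n$. A method that samples $r$ clients uniformly in each of $K$ rounds contacts $\Omega(\min\{n,rK\})$ clients in expectation.

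\medskip\noindent\textbf{Gradient evaluations versus samples:} The lower bound of \cite{arjevani} holds under mean-squared smoothness. Peng et al.\ \cite{peng} recently proved a tight bound for finite sums with individually smooth components. Both count oracle calls. Foster et al.\ \cite{foster} separate oracle complexity from sample complexity for convex problems. For non-convex losses with light-tailed gradients, uniform convergence gives $\tO(d/\epsilon)$ samples \cite{mei}.

The closest statistical result we know is the warm start of Lowy, Ullman and Wright \cite{luw}, developed for private optimization. With the privacy noise removed, their argument uses $m$ samples to reduce the initial gap to about $\sqrt{d/m}$ and then runs \texttt{SPIDER}. For fixed problem constants this gives $m\approx d^{1/3}/\epsilon$. It needs Lipschitz losses, a known bounded set containing a near-minimizer, and a global search over an exponentially large net. We need none of these.

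\medskip\noindent\textbf{Adaptive data analysis:} Adding noise to make data reusable is due to \cite{dwork,bassily}. Noise calibrated to the variance appears in \cite{fs}, and an application to non-convex gradients appears in \cite{zhou}. Our correction step is related to the online reweighting of \cite{hr}. Its analysis uses the energy identity behind the $H^\infty$ bound for the LMS filter \cite{hsk}.

\medskip\noindent\textbf{Other tools:} Dyadic gradient estimators were used in \cite{asi,arora}, and repeated compression of a residual in \cite{huang}. We also use sub-Gaussian mean estimation \cite{lm,hopkins} and the metric median \cite{hs}. Controlling heterogeneity through non-negativity follows \cite{das}.

\begin{table}[t]\centering\small
\caption{Cost of an $\epsilon$-stationary point of $f$ when $n$ is large, up to logarithms. Constants from additional assumptions are treated as fixed. A dash means that the work has no communication model.}
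\medskip
\begin{tabular}{@{}llll@{}}\toprule
Method & Rounds $K$ & Distinct clients & Additional assumptions\\\midrule
\texttt{FedGLOMO} \cite{das} & $(1+q)N^{3/2}/\sqrt r$ & $n$ & none\\
\texttt{DASHA-PP} \cite{dasha} & $N+(1+q)\sqrt nN/r$ & $\ge\min\{n,rK\}$ & none\\
\texttt{MB-STORM} \cite{patel} & $N+N^{3/2}/r$ & $\ge N^{3/2}$ & bounded dissimilarity, $q=0$\\
Uniform conv.\ \cite{mei} & -- & $dN$ & light tails\\
Warm start \cite{luw} & -- & $d^{1/3}N$ & Lipschitz, global search\\
\textbf{This work} & $(1+q)(N+N^{3/2}/r)$ & $\min\{d^{1/3},\sqrt N\}N$ & none\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
In one round the server contacts at most $r\le n$ clients of its choice. It sends each of them at most two model vectors and a few integers, and receives one output of the quantizer $Q_D$ from each.

The algorithm enrolls independent \emph{units} $z\sim P$. A unit belongs to a client, its owner, and has a loss $\ell(w;z)$. There are two options.
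\begin{itemize}
\item \emph{Client units.} Here $z$ is a uniformly random client $i$ and $\ell(w;z)=f_i(w)$. This uses exact local gradients, as \cite{das} does.
\item \emph{Data units.} Here $z$ is a uniformly random client $i$ together with one point $x\sim\mathcal D_i$, which the client keeps, and $\ell(w;z)=\ell(x,w)$.
\end{itemize}
We write $P\phi=\E_{z\sim P}\phi(z)$, and $P_S\phi$ for the average over a list $S$ of units. In both cases $f(w)=P\ell(w;\cdot)$. The number $m$ of enrolled units bounds the number of clients ever contacted.

Let $F\ge f(w_0)$ be known, and let $0<\epsilon\le LF$. Let $N=2^H$ be the least power of two with $N\ge300LF/\epsilon$. Put
\[
J=\lceil c_0\ln(Nd)\rceil,\qquad \Lambda=40J,
\]
where $c_0$ is a sufficiently large absolute constant. The notation $\tO$ hides absolute constants and powers of $\log(Nd)$. The map $\clip_R$ is the Euclidean projection onto the centered ball of radius $R$.

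The algorithm and its analysis are written for the rescaled loss $(L/a^2)\,\ell(w_0+aw/L;z)$, where $a^2=\epsilon/300$. After rescaling,
\begin{equation}\label{eq:scale}
L=1,\qquad w_0=0,\qquad f(0)\le N,\qquad\text{and the target is }\E\|\nabla f(\widehat w)\|^2\le300.
\end{equation}

\section{\alg{}: Variance Reduction with a Reusable Cohort}\label{sec:alg}
Two problems must be solved. The gradients of the units are unbounded, and repeated use of the same units biases their averages. We treat them in this order.

\medskip\noindent\textbf{Splitting the gradient into bounded pieces.} For $h\ge0$ define
\[
t_h=2^h\lfloor t/2^h\rfloor,\qquad \mathsf S_h(x)=x-\clip_{2^h-1}(x).
\]
At each time $t$ divisible by $2^h$, level $h\in\{0,\dots,H\}$ estimates the mean of
\begin{equation}\label{eq:query}
\phi_{h,t}(z)=\mathsf S_h\big(\nabla\ell(w_t;z)\big)-\mathsf S_{h+1}\big(\nabla\ell(w_{t_{h+1}};z)\big).
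\end{equation}
These pieces telescope in time and in magnitude together. Smoothness is what links the two: a gradient of size $2^h$ needs about $2^h$ unit steps to change substantially, so large gradients need to be measured only rarely. Level $h$ has its own estimator, with parameters
\begin{equation}\label{eq:par}
T_h=N/2^h,\qquad M_h=2^{h+1},\qquad V_h=\min\{M_h^2,N\}.
\end{equation}
They are its number of queries, a bound on their norm, and the scale of their second moment.

\begin{algorithm}[t]
\caption{\alg{} -- Server}\label{alg:server}
\begin{algorithmic}[1]
\STATE Start independent estimators with parameters $(T_h,M_h,V_h)$ for $h=0,\dots,H$.
\FOR{$t=0,\dots,N-1$}
\STATE For each $h\le H$ with $2^h\mid t$, obtain from estimator $h$ an answer $\mu_{h,t}$ to \eqref{eq:query}. Each value it needs is delivered by Algorithm~\ref{alg:client}.
\STATE Set $g_t=\sum_{h=0}^H\mu_{h,t_h}$.
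\STATE Form $s_t$ by rounding each coordinate of $g_t/\|g_t\|$ toward zero to a multiple of $1/(2\sqrt d)$, with $s_t=0$ if $g_t=0$. Set $w_{t+1}=w_t-s_t$.
\ENDFOR
\STATE Return $\widehat w=w_{\hat t}$, with $\hat t$ uniform among the $N/2$ indices of smallest $\|g_t\|$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\alg{} -- Transmission for unit $z$ at level $h$}\label{alg:client}
\begin{algorithmic}[1]
\STATE The owner receives $w_t$ and $w_{t_{h+1}}$ and computes $x=\phi_{h,t}(z)$. Both sides set $x'=0$.
\FOR{$\lceil(1+q)\Lambda\rceil$ rounds}
\STATE The owner sends $c=Q_D(x-x')$. Both sides set $x'\leftarrow x'+c/(1+q)$.
\ENDFOR
\STATE The server records $\widetilde\phi_{h,t}(z)=\clip_{M_h}(x')$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{The estimator with parameters $(T,M,V)$.} Set
\[
b=\Lambda^6V,\qquad k=\lceil M\sqrt{d/T}\rceil,\qquad \lambda_l=2^lM^2/k .
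\]
If $k>V$, answer each query by its average over $b$ new units. Otherwise answer a query $\phi$ by the sum of the outputs of Steps 2 and 3 below.

\smallskip\noindent\emph{Step 1: find the directions of high variance.} Enroll $\Lambda k$ new units, and let $\widehat\Sigma$ be the average of $\phi\phi^\top$ over them. Let $\Pi_0$ project onto its eigenspaces with eigenvalue at most $\lambda_0$. For $1\le l\le\lceil\log_2k\rceil$, let $\Pi_l$ project onto those with eigenvalue in $(\lambda_l/2,\lambda_l]$. These projections sum to the identity.

\smallskip\noindent\emph{Step 2: the part of low variance.} Keep $G=\lceil d\lambda_0/V\rceil$ groups of $b$ units for the whole run. Choose $\Lambda$ groups independently and uniformly. On each, estimate $P\Pi_0\phi$ within the range of $\Pi_0$ by the estimator of Fact~\ref{fact:lm} (Appendix~\ref{app}), with $\kappa=16\Lambda\lceil V/\lambda_0\rceil$. Among the $\Lambda$ estimates, select one that is the center of a smallest ball containing more than half of them. Output its image under $\clip_M$.

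\smallskip\noindent\emph{Step 3: the parts of high variance.} Do the following independently for each $l\ge1$, writing $\lambda=\lambda_l$ and $\psi=\Pi_l\phi$. Divide the queries into epochs of $\lceil V/k\rceil$ consecutive queries; the last may be shorter. At the start of an epoch, enroll $J+1$ new \emph{panels} $S^0,\dots,S^J$ of $b$ units each. Give panel $j$ the score function $u^j\equiv0$.

Let $\chi$ be the Huber function, equal to $u^2/2$ for $|u|\le1$ and to $|u|-1/2$ otherwise. For each query, draw a depth $D\in\{0,\dots,J\}$ with $\Pr(D\ge j)=2^{-j}$, and independent vectors $\xi^j\sim\mathcal N(0,I)$. With $\eta=1/(6\lambda)$, compute and then update
\begin{align}
y^j&=\clip_{2M}\Big(P_{S^j}\big[(1+\chi'(u^j))\psi\big]+\sqrt{\lambda/b}\;\Pi_l\xi^j\Big)&&(j\le D),\label{eq:release}\\
u^j&\leftarrow u^j-\eta\,\langle y^j-y^{j+1},\psi(\cdot)\rangle&&(j<D).\label{eq:update}
\end{align}
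Output $y^0$. The server stores $u^j$ only on the members of $S^j$.

\smallskip
The permanent groups of Step 2 are safe because a query carries only $\tO(d)$ bits of information about them, which cannot create much bias in directions of low variance. In Step 3, panel $0$ answers every query and does become biased. Its weights are corrected by panel $1$, which is consulted half as often. Panel $1$ is corrected by panel $2$, and so on, up to a panel that is almost never consulted.

\medskip\noindent\textbf{Scheduling.} The transmissions for a query run $r$ at a time, with at most one per client at a time. The schedule depends only on the owners of the units and on the group choices in Step 2. The server draws these before contacting anyone. It redraws them until the total number of rounds is at most twice the bound on its expectation proved in Appendix~\ref{app}.

\section{Main Result for \alg{}}
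We use three assumptions.

\begin{assumption}[\textbf{Smoothness}]\label{as:s}
For every $z$, the gradient of $\ell(\cdot;z)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Non-negativity}]\label{as:n}
For every $z$, $\ell(\cdot;z)\ge0$.
\end{assumption}
\begin{assumption}[\textbf{Quantizer}]\label{as:q}
$\E Q_D(x)=x$ and $\E\|Q_D(x)-x\|^2\le q\|x\|^2$. Different calls use independent randomness.
\end{assumption}
For client units, these hold in the setting of Assumptions 1--3 of \cite{das}.

\begin{theorem}[\textbf{Smooth non-convex case}]\label{thm:main}
Suppose Assumptions \ref{as:s}--\ref{as:q} hold, and let $N\asymp LF/\epsilon$ be as in Section~\ref{sec:prelim}. For all $d$, $n$ and $1\le r\le n$, \alg{} returns $\widehat w$ with $\E\|\nabla f(\widehat w)\|^2\le\epsilon$. On every run it uses
\[
m=\tO\big(N\min\{d^{1/3},N^{1/2}\}\big)\ \text{units},\qquad
K=\tO\Big((1+q)\Big(N+\frac{N^{3/2}}r\Big)\Big)\ \text{rounds},
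\]
and $\tO(N^{3/2})$ gradient evaluations.
\end{theorem}

\begin{theorem}[\textbf{Higher moments}]\label{thm:moment}
Suppose also that $P\|\nabla\ell(w;\cdot)\|^p\le(LF)^{p/2}$ for some $p>2$ and all $w$. Replace $V_h$ by $\lceil\min\{M_h^2,\,N,\,N(4\sqrt N/M_h)^{p-2}\}\rceil$. Then Theorem~\ref{thm:main} still holds, and in addition
\[
m=\tO\Big(N+N^{3/2}\big(d/N^{3/2}\big)^{\frac{p-1}{2p-1}}\Big).
\]
\end{theorem}

\begin{remark}[\textbf{Comparison with \texttt{FedGLOMO}}]
The number of participating clients drops from $n$ to a quantity that is independent of $n$ and nearly linear in $1/\epsilon$. For $r\le\min\{n/2,N\}$, our round bound is also smaller than that of \cite{das} by a factor $\min\{\sqrt r,\sqrt{N/r}\}$, up to logarithms. Linear speedup in $r$ is already known when new clients can be drawn freely \cite{patel}. What is new here is that a small cohort attains it. For example, when $d\asymp N$ the cohort has size $\tO(N^{4/3})$, whereas single-pass methods use $N^{3/2}$ clients and uniform convergence uses $N^2$.
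\end{remark}

\begin{remark}[\textbf{No bound on gradients or dissimilarity}]
The proof uses Assumption~\ref{as:n} only through $f\ge0$ and $P\|\nabla\ell(w;\cdot)\|^2\le2Lf(w)$. Suppose that only the $f_i$ are non-negative, and that the local stochastic gradients have variance at most $\sigma^2$. Adding $\sigma^2/(2L)$ to the loss restores both inequalities. The theorem then holds for data units with $F+\sigma^2/(2L)$ in place of $F$. For Lipschitz losses, Theorem~\ref{thm:moment} applies with any $p$ after enlarging $F$, and improves on $d^{1/3}N$ for $1\ll d\ll N^{3/2}$.
\end{remark}

\begin{remark}[\textbf{The dependence on $\epsilon$ is optimal}]\label{rem:lower}
Draw $\theta$ uniformly from $[-1,1]$, and then independent signs $\sigma_i$ with mean $\theta$. Let $f_i(w)=\frac L2(w^{(1)}-\sigma_i\sqrt{2F/L})^2$, where $w^{(1)}$ is the first coordinate, so that $f(0)=F$. A method that contacts $m\le n/2$ clients learns $m$ signs. The expected posterior variance of $\theta$ is then $2/(3(m+2))$. That of $\frac1n\sum_i\sigma_i$ is at least a quarter of this, because at least half of the signs are unseen. Hence $\E\|\nabla f(\widehat w)\|^2\ge LF/(3(m+2))$ on some instance, and accuracy $\epsilon$ requires $m\ge LF/(3\epsilon)-2$.
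\end{remark}

\begin{remark}[\textbf{Limitations}]
We do not prove that the factor $d^{1/3}$ is necessary. For $d\ge N^{3/2}$ the cohort is no smaller than that of a single-pass method. Unlike in \cite{das}, the server must know $F$, be able to recall enrolled clients, and see their individual messages. The output is a selected iterate rather than a uniformly random one. The logarithmic factors are large, and we make no empirical claims.
\end{remark}

\subsection*{Proof Sketch of Theorem~\ref{thm:main}}
Normalized descent succeeds in $N$ steps if $g_t$ has mean squared error at most $1$ on average over $t$. The main work is Lemma~\ref{lem:est}. It shows that each level is accurate enough with $\tO(V)$ transmissions per query and
\[
\tO\big(T+V+\min\{TV,\,M\sqrt{Td}\}\big)
\]
units. Steps 1 and 3 consume $\tO(k)$ units per query, and Step 2 needs $\tO(dM^2/k)$ permanent units. Our choice of $k$ balances these costs. At every level $TM=2N$ and $V\le N$, so
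\begin{equation}\label{eq:balance}
\min\{TV,M\sqrt{Td}\}\le(TV)^{1/3}(M^2Td)^{1/3}\le(4d)^{1/3}N .
\end{equation}
The number of transmissions is $\tO(\sum_hT_hV_h)=\tO(N^{3/2})$. The full proof is in Appendix~\ref{app}.

\section{Conclusion}
Smoothness and non-negativity give $\tO(\epsilon^{-1.5})$ communication with only $\tO(d^{1/3}/\epsilon)$ clients or data points. Two questions not addressed here are the exact dependence on $d$, and whether the same cohort size is possible when the server sees only sums of messages.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
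\bibitem{asi} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-iid federated learning simply and provably. \emph{ICLR}, 2024.
\bibitem{storm} A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem{das} R. Das, A. Acharya, A. Hashemi, S. Sanghavi, I. Dhillon, U. Topcu. Faster non-convex federated learning via global and local momentum. arXiv:2012.04061.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
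\bibitem{fs} V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
\bibitem{foster} D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
\bibitem{marina} E. Gorbunov, K. Burlachenko, Z. Li, P. Richt\'arik. MARINA: faster non-convex distributed learning with compression. \emph{ICML}, 2021.
\bibitem{hr} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{hsk} B. Hassibi, A. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.}, 1996.
\bibitem{hopkins} S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. \emph{Ann. Statist.}, 2020.
\bibitem{hs} D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
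\bibitem{huang} X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. \emph{NeurIPS}, 2022.
\bibitem{mime} S. P. Karimireddy et al. Mime: mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606.
\bibitem{luw} A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately: improved rates for differentially private non-convex optimization. arXiv:2402.11173.
\bibitem{lm} G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.
\bibitem{mcmahan} B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{mei} S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 2018.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.
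\bibitem{peng} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{dasha} A. Tyurin, P. Richt\'arik. A computation and communication efficient method for distributed nonconvex problems in the partial participation setting. \emph{NeurIPS}, 2023.
\bibitem{zhou} Y. Zhou, X. Chen, M. Hong, Z. S. Wu, A. Banerjee. Private stochastic non-convex optimization: adaptive algorithms and tighter generalization bounds. arXiv:2006.13501.
\end{thebibliography}

\appendix
\section{Detailed Proofs}\label{app}
\textbf{Conventions.} The letter $C$ denotes absolute constants that do not depend on $c_0$. Put $\delta=e^{-2J}$. Since $N\ge300$, a large enough $c_0$ ensures
\begin{equation}\label{eq:small}
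H+1\le J,\qquad de^{-\Lambda/16}\le\delta,\qquad N^52^J\delta\le N^52^{-J}\le\Lambda^{-6}.
\end{equation}
We regard the random bits that a unit would use for quantization, one independent block per query, as part of the unit. Units remain i.i.d., and we still call their law $P$. Given $w_t$ and $w_{t_{h+1}}$, the received vector $\widetilde\phi_{h,t}(z)$ is then a deterministic function of $z$. We analyze the algorithm without the redrawing of the schedule, and account for it when counting rounds.

We use two published results.

\begin{fact}[Matrix Chernoff bound \cite{tropp}]\label{fact:mc}
Let $X_1,\dots,X_s$ be independent $d\times d$ matrices with $0\preceq X_i\preceq RI$ and $\E X_i=I$. Then $\frac1s\sum_iX_i\succeq\frac12I$ with probability at least $1-de^{-s/(8R)}$.
\end{fact}

\begin{fact}[Sub-Gaussian mean estimation \cite{lm}]\label{fact:lm}
There are absolute constants $c_1,c_2>0$ with the following property. For $1\le\kappa\le c_1b$ there is an estimator, depending only on $\kappa$ and on $b$ i.i.d.\ vectors with covariance $\Sigma$, whose squared distance to their mean is at most $c_2(\tr\Sigma+\kappa\|\Sigma\|)/b$ with probability at least $1-e^{-\kappa}$.
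\end{fact}
Such an estimator can be computed in polynomial time \cite{hopkins}.

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:moment}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work in the normalization \eqref{eq:scale}. A gradient step on a non-negative $1$-smooth function shows that $\|\nabla\ell\|^2\le2\ell$. Hence
\begin{equation}\label{eq:self}
P\|\nabla\ell(w;\cdot)\|^2\le2f(w).
\end{equation}

\emph{Descent.} The rounding gives $\|s_t\|\le1$ and $\langle g_t,s_t\rangle\ge\|g_t\|/2$. With $e_t=g_t-\nabla f(w_t)$, smoothness yields
\begin{equation}\label{eq:descent}
f(w_{t+1})\le f(w_t)-\tfrac12\|g_t\|+\|e_t\|+\tfrac12.
\end{equation}
Let $\mathcal E^2=\frac1N\sum_t\E\|e_t\|^2$. This is finite because the iterates and the answers are bounded. By \eqref{eq:descent}, $\E f(w_t)\le\bar F:=N(\frac32+\mathcal E)$ for all $t$.

\emph{The queries.} Each $\mathsf S_h$ is non-expansive and satisfies $\|\mathsf S_h(x)\|\le\|x\|$ and $\|\mathsf S_h(x)-\mathsf S_{h+1}(x)\|\le2^h$. If $2^h\mid t$, then $\|w_t-w_{t_{h+1}}\|\le2^h$. So $\|\phi_{h,t}\|\le M_h$ everywhere, and \eqref{eq:self} gives $\E P\|\phi_{h,t}\|^2\le8\bar F$.

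Assumption~\ref{as:q} implies $\E\|x-Q_D(x)/(1+q)\|^2\le\frac q{1+q}\|x\|^2$. The final clipping in Algorithm~\ref{alg:client} can only reduce the error, so
\[
P\|\widetilde\phi_{h,t}-\phi_{h,t}\|^2\le e^{-\Lambda}P\|\phi_{h,t}\|^2 .
\]
It follows that
\begin{equation}\label{eq:v}
\|P\widetilde\phi_{h,t}-P\phi_{h,t}\|\le M_he^{-\Lambda/2},\qquad
\E P\|\widetilde\phi_{h,t}\|^2\le\min\{M_h^2,32\bar F\}\le32V_h\bar F/N.
\end{equation}
All iterates lie in a fixed grid of at most $(4N\sqrt d+1)^d$ points. Therefore $\widetilde\phi_{h,t}$ lies in a fixed family of at most $e^{d\Lambda}$ maps. Lemma~\ref{lem:est} thus applies to each level, with the randomness of the other levels treated as external.

\emph{The estimation error.} Since $\mathsf S_0$ is the identity and $t_{H+1}=0$,
\[
\sum_{h=0}^H\phi_{h,t_h}=\nabla\ell(w_t;\cdot)-\mathsf S_{H+1}(\nabla\ell(0;\cdot)).
\]
By \eqref{eq:self} and $(x-R)_+\le x^2/(4R)$, the mean of the last term has norm at most $2N/(4(2N-1))\le\frac12$. Each answer of level $h$ is used at exactly $2^h$ times $t$. Minkowski's inequality, Lemma~\ref{lem:est} and \eqref{eq:v} now give
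\[
\mathcal E\le\tfrac12+\sum_{h=0}^H\Big(M_he^{-\Lambda/2}+C\Lambda^{-3/2}\sqrt{\bar F/N}\Big)\le\tfrac12+C\Lambda^{-1/2}\big(\tfrac32+\mathcal E\big).
\]
Take $c_0$ so large that the last coefficient $C\Lambda^{-1/2}$ is at most $1/5$. Then $\mathcal E\le1$.

\emph{The output.} Summing \eqref{eq:descent} and using $f\ge0$ gives $\frac1N\sum_t\|g_t\|\le3+\frac2N\sum_t\|e_t\|$. The selected index satisfies $\|g_{\hat t}\|\le\frac2N\sum_t\|g_t\|$ and $\E\|e_{\hat t}\|^2\le2\mathcal E^2$. Hence
\begin{equation}\label{eq:out}
\big(\E\|\nabla f(\widehat w)\|^2\big)^{1/2}\le6+4\mathcal E+\sqrt2\,\mathcal E<12.
\end{equation}

\emph{Rounds.} Consider a query that needs $B$ units. Let client $i$ own $X_i$ of them, and put $X=\max_iX_i$. List the transmissions client by client, and assign them cyclically to $\max\{X,\lceil B/r\rceil\}$ time slots. Each slot then has at most $r$ transmissions, all from different clients.

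The owners are independent and uniform, so $\E e^{X_i}\le e^{2B/n}$. Therefore
\[
\E e^X\le1+n(e^{2B/n}-1)\le(1+2B)e^{2B/n},
\]
and Jensen's inequality gives $\E X\le2B/r+\ln(1+2B)$. A slot lasts $\lceil(1+q)\Lambda\rceil$ rounds, and $B=\tO(V_h)$ at level $h$. Also $\sum_hT_h\le2N$ and
\begin{equation}\label{eq:tv}
T_hV_h\le T_hM_h\sqrt N=2N^{3/2}.
\end{equation}
This proves the bound on $K$ in expectation. By Markov's inequality, a schedule is accepted with probability at least $1/2$. Conditioning on acceptance makes the round bound deterministic. By \eqref{eq:out} it leaves $\E\|\nabla f(\widehat w)\|^2\le288$, as required.

\emph{Evaluations and units.} A transmission uses two gradients, so \eqref{eq:tv} bounds the number of evaluations. The bound on $m$ follows by summing the count in Lemma~\ref{lem:est} over the levels and applying \eqref{eq:balance} and \eqref{eq:tv}.
\end{proof}

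\begin{proof}[Proof of Theorem~\ref{thm:moment}]
After rescaling, $P\|\nabla\ell\|^p\le N^{p/2}$. Fix $h$ and put $x=M_h/(4\sqrt N)$. The value $V_h$ changes only if $x>1$. In that case $h\ge1$, so both thresholds in \eqref{eq:query} are at least $M_h/4=x\sqrt N$. Each of the two terms of \eqref{eq:query} then has second moment at most $N^{p/2}(x\sqrt N)^{2-p}=Nx^{2-p}$. Thus $P\|\widetilde\phi_{h,t}\|^2\le16Nx^{2-p}$. The bound $\E P\|\widetilde\phi_{h,t}\|^2\le32V_h\bar F/N$ remains valid, and so does the preceding proof.

To count units, note that
\[
T_hV_h\le T_h+N^{3/2}x^{1-p},\qquad M_h\sqrt{T_hd}=\sqrt{8x}\,N^{3/2}(d/N^{3/2})^{1/2}.
\]
Set the term $T_h\le N$ aside. Bound the minimum of the remaining two expressions by their geometric mean with weights $\frac1{2p-1}$ and $\frac{2p-2}{2p-1}$. The powers of $x$ cancel, which gives the claim.
\end{proof}

\subsection{Lemmas used in the proofs}
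\begin{lemma}\label{lem:est}
Let $T\le N$, $M\le2N$ and $V\le M^2$ be positive integers. For $t\le T$, let $\Phi_t$ be a fixed family of at most $e^{d\Lambda}$ maps from units to the ball of radius $M$ in $\R^d$. Suppose each query $\phi_t\in\Phi_t$ is chosen from the earlier answers and from independent external randomness. Put $v_t=\E P\|\phi_t\|^2$. Then the answers $\mu_t$ of the estimator satisfy
\[
\sum_{t=1}^T\E\|\mu_t-P\phi_t\|^2\le C\Lambda^{-3}\sum_{t=1}^T(1+v_t/V).
\]
The estimator evaluates each query on $\tO(V)$ units. It enrolls $\tO(T+V+\min\{TV,M\sqrt{Td}\})$ units in total.
\end{lemma}
\begin{proof}
If $k>V$, the mean squared error of query $t$ is at most $v_t/b$. The estimator enrolls $Tb$ units, and $TV<M\sqrt{Td}$. This proves the lemma in that case.

Now let $k\le V$. Then $M\sqrt{Td}\le TV$ and $\lambda_0\ge1$. There are at most $\Lambda$ indices $l$, so a query is evaluated on at most $\Lambda k+\Lambda b+\Lambda^2b$ units. Steps 1, 2 and 3 enroll at most
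\[
\Lambda Tk,\qquad Gb\le b+\Lambda^6dM^2/k,\qquad \Lambda^2b(1+Tk/V)
\]
units, respectively. The count follows from $Tk\le T+M\sqrt{Td}$ and $dM^2/k\le M\sqrt{Td}$.

For accuracy, condition on $\phi=\phi_t$. Let $\Sigma=P\phi\phi^\top$ and $A=(\Sigma+\lambda_0I)^{-1/2}$. On the $\Lambda k$ new units of Step 1, the matrices $A(\phi\phi^\top+\lambda_0I)A$ are independent, have mean $I$, and have norm at most $k+1\le2k$. By Fact~\ref{fact:mc} and \eqref{eq:small}, $\Sigma\preceq2\widehat\Sigma+\lambda_0I$ with probability at least $1-\delta$. On that event,
\begin{equation}\label{eq:cov}
\|\Pi_l\Sigma\Pi_l\|\le3\lambda_l\quad\text{for every }l\ge0.
\end{equation}
The errors for different $l$ lie in orthogonal subspaces. Adding the bounds of Lemmas~\ref{lem:flat} and \ref{lem:panel} over all $l$ and all epochs gives $C\Lambda^3\sum_t(V+v_t)/b$. This is the claim.
\end{proof}

The remaining lemmas are in the setting of Lemma~\ref{lem:est} with $k\le V$. They use that \eqref{eq:cov} fails with probability at most $\delta$ at each query.

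\begin{lemma}\label{lem:flat}
At query $t$, the output of Step 2 has mean squared distance at most $C\Lambda(V+v_t)/b$ from $P\Pi_0\phi_t$.
\end{lemma}
\begin{proof}
Since $\lambda_0\ge1$, we have $\kappa\le16\Lambda V\le c_1b$. Condition on the new units of Step 1 at query $t$. They are independent of the groups, and they determine $\Pi_0$ for each fixed $\phi\in\Phi_t$.

Call a group bad for $\phi$ if its estimate of $P\Pi_0\phi$ violates the bound of Fact~\ref{fact:lm}. The groups are independent and $\kappa G\ge16\Lambda d$. So at least $G/4$ groups are bad for $\phi$ with probability at most
\[
2^Ge^{-\kappa G/4}\le e^{-\kappa G/8}\le e^{-2\Lambda d}.
\]
By a union bound over $\Phi_t$, fewer than $G/4$ groups are bad for the actual query, except with probability $e^{-\Lambda d}$. By Hoeffding's inequality, more than half of the $\Lambda$ chosen groups are then good, except with probability $e^{-\Lambda/8}$.

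On \eqref{eq:cov}, the covariance of $\Pi_0\phi_t$ has trace at most $P\|\phi_t\|^2$ and norm at most $\min\{3\lambda_0,P\|\phi_t\|^2\}$. Since $\kappa\le16\Lambda(V/\lambda_0+1)$, every good estimate is within $R$ of the mean, where $R^2=C\Lambda(V+P\|\phi_t\|^2)/b$.

The ball of radius $2R$ about a good estimate contains a majority of the estimates. The selected ball therefore has radius at most $2R$, and it contains a good estimate. Its center is within $3R$ of the mean, and clipping does not increase this distance. The three exceptional events contribute at most $3\delta\cdot4M^2\le CV/b$, by \eqref{eq:small}.
\end{proof}

\begin{lemma}\label{lem:panel}
Fix $l\ge1$ and an epoch, and let all sums run over the queries of that epoch. Then
\[
\sum_t\E\|y^0_t-P\psi_t\|^2\le C\Lambda^2\beta^2,\qquad\text{where }\beta^2=\sum_t(V+v_t)/b.
\]
\end{lemma}
\begin{proof}
For the analysis, define $y_t^j$ by \eqref{eq:release} for every $j\le J$, including those that are not used. Put
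\[
e_t^j=P_{S^j}\big[(1+\chi'(u_t^j))\psi_t\big]-P\psi_t,\qquad \nu_t^j=y_t^j-P\psi_t-e_t^j.
\]
The depth $D_t$ is independent of these vectors and of $\psi_t$. For a random sequence $x=(x_t)$, write $|x|^2=\sum_t\E\|x_t\|^2$. Let $a_j=|e^j+\nu^j|$. We must bound $a_0$.

\emph{The noise.} The weights lie in $[0,2]$, so the weighted average in \eqref{eq:release} has norm at most $2M$. Hence $\|\nu_t^j\|\le\sqrt{\lambda/b}\,\|\Pi_l\xi^j_t\|$. Since $\lambda\operatorname{rank}\Pi_l\le2\tr\widehat\Sigma$ and $\E\tr\widehat\Sigma=v_t$, we get $|\nu^j|^2\le2\beta^2$.

\emph{The last panel.} The scores of panel $J$ stay zero. On the event that no earlier query of the epoch had depth $J$, the map $\psi_t$ is independent of $S^J$. Therefore $\E\|e_t^J\|^2\le v_t/b+4M^2T2^{-J}$. By \eqref{eq:small}, $a_J\le C\beta$.

\emph{From panel $j+1$ to panel $j$.} Fix $j<J$ and consider the potential
\[
\Psi(u)=P_{S^j}[\chi(u)+u]-Pu,\qquad\Psi(0)=0.
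\]
Let $\rho_t=y_t^j-y_t^{j+1}$ and $I_t=\mathbf 1\{D_t>j\}$. Note that $\|\rho_t\|\le4M$. Since $\chi'$ is $1$-Lipschitz, \eqref{eq:update} gives
\[
\Psi(u^j_{t+1})-\Psi(u^j_t)\le I_t\Big(-\eta\langle\rho_t,e_t^j\rangle+\frac{\eta^2}2P_{S^j}\langle\rho_t,\psi_t\rangle^2\Big).
\]
Apply Lemma~\ref{lem:swap}(i) to $I_t\langle\rho_t,\psi_t(\cdot)\rangle^2\le16M^4$, and then apply \eqref{eq:cov}. This yields
\[
\E\big[I_tP_{S^j}\langle\rho_t,\psi_t\rangle^2\big]\le6\lambda\,\E[I_t\|\rho_t\|^2]+48\delta M^4.
\]
We have $6\lambda\eta=1$ and $\|\rho\|^2-2\langle\rho,e\rangle=\|\rho-e\|^2-\|e\|^2$. The indicator $I_t$ has mean $2^{-j-1}$ and is independent of $(\rho_t,e^j_t)$. Summing over the epoch, the final score function $u$ satisfies
\[
\E\Psi(u)\le\eta2^{-j-2}\big(|\rho-e^j|^2-|e^j|^2\big)+24\eta^2\delta TM^4.
\]
On the other hand, $u$ is bounded in absolute value by $4\eta TM^2$. Lemma~\ref{lem:swap}(ii) therefore gives
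\[
\E\Psi(u)\ge-C\eta2^{-j}\beta^2-4\eta\delta TM^2.
\]
Combine the last two displays and divide by $\eta2^{-j-2}$. The terms containing $\delta$ contribute at most $C2^J\delta N^5\le CV/b\le C\beta^2$. Thus
\[
|e^j|^2\le|\rho-e^j|^2+C\beta^2 .
\]
Since $\rho-e^j=\nu^j-(e^{j+1}+\nu^{j+1})$, the triangle inequality gives
\[
a_j\le a_{j+1}+2|\nu^j|+C\beta\le a_{j+1}+C\beta.
\]
Hence $a_0\le C(J+1)\beta$.
\end{proof}

\begin{lemma}\label{lem:swap}
Fix $l\ge1$, an epoch, a panel $j$, and a member $z$ of $S^j$. Let $\mathcal T$ consist of
\begin{itemize}
\item all units and all randomness other than $z$ and this panel's vectors $\xi_t^j$, and
\item this panel's values in \eqref{eq:release} before clipping, at the times with $D_t\ge j$.
\end{itemize}
Let $X$ be a real function on units that is determined by $\mathcal T$ and bounded in absolute value by $B$. With $\beta$ as in Lemma~\ref{lem:panel}:
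\begin{enumerate}
\item[(i)] if $X\ge0$, then $\E X(z)\le2\,\E PX+\delta B$;
\item[(ii)] $\E[\chi(X(z))+X(z)-PX]\ge-C2^{-j}\beta^2/\lambda-\delta B$.
\end{enumerate}
The queries, projections and score functions, and all vectors $y_t^{j'}$ with $j'\le D_t$, are determined by $\mathcal T$.
\end{lemma}
\begin{proof}
The unit $z$ affects queries, projections and score functions only through the values of its panel at times with $D_t\ge j$. The last assertion follows by induction on $t$.

Let $z'$ be a new independent unit. Put $W_t=1+\chi'(u_t^j)$ and
\[
\Delta_t=\mathbf 1\{D_t\ge j\}\,\frac{W_t(z')\psi_t(z')-W_t(z)\psi_t(z)}{\sqrt{b\lambda}},\qquad\Gamma=\sum_t\|\Delta_t\|^2.
\]
Condition on $z$, $z'$, the first part of $\mathcal T$, and the panel's earlier recorded values. Its next recorded value is Gaussian on the range of $\Pi_l$, with variance $\lambda/b$ per coordinate. Replacing $z$ by $z'$ shifts its mean by $\sqrt{\lambda/b}\,\Delta_t$, which lies in that range. The pair $(z,z')$ is exchangeable. Hence the law of $(\mathcal T,z',z)$ has density
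\[
\mathcal R=\exp\Big(\sum_t\langle\Delta_t,\xi_t^j\rangle-\Gamma/2\Big)
\]
with respect to the law of $(\mathcal T,z,z')$. In particular,
\begin{equation}\label{eq:swap}
\E PX=\E X(z')=\E[\mathcal RX(z)],\qquad\E X(z)=\E[\mathcal RX(z')].
\end{equation}

We have $\|\Delta_t\|^2\le16M^2/(b\lambda)\le16k/b$, and the epoch has at most $2V/k$ queries. So $\Gamma\le32\Lambda^{-6}$ always. The $\Delta_t$ are predictable, so the Gaussian exponential martingale gives
\[
\E\mathcal R^{\Lambda+1}\le\exp\big(16(\Lambda+1)^2\Lambda^{-6}\big)\le2.
\]
Consequently $\E(\mathcal R-2)_+\le2^{-\Lambda}\E\mathcal R^{\Lambda+1}\le\delta$. Together with the second identity in \eqref{eq:swap}, this proves (i).

For (ii), put $\gamma=\min\{\mathcal R,2\}-1\in[-1,1]$. The Huber function satisfies $\chi(x)-\gamma x\ge-\gamma^2/2$ for all $x$. By the first identity in \eqref{eq:swap},
\[
\E[\chi(X(z))+X(z)-PX]=\E[\chi(X(z))-(\mathcal R-1)X(z)]\ge-\tfrac12\E\gamma^2-\delta B.
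\]
Moreover $|\gamma|\le2|\ln\mathcal R|$, and $\E(\ln\mathcal R)^2\le2\E\Gamma+\frac12\E\Gamma^2\le3\E\Gamma$. It remains to bound $\E\Gamma$. The depth $D_t$ is independent of $(\psi_t,z,z')$. Applying (i) to $\|\psi_t(\cdot)\|^2$ therefore gives
\[
\E\Gamma\le\frac{8\cdot2^{-j}}{b\lambda}\sum_t\E\big[\|\psi_t(z')\|^2+\|\psi_t(z)\|^2\big]\le\frac{8\cdot2^{-j}}{b\lambda}\sum_t(3v_t+\delta M^2)\le\frac{C2^{-j}\beta^2}{\lambda}.
\]
This proves (ii).
\end{proof}
\end{document}
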